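\documentclass[11pt]{article}
\usepackage{mathpazo,mathtools,amssymb,amsthm,empheq,xcolor}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=\textup{(\roman*)}}
\usepackage[margin=0.95in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\nnn}{{n\in\NN}}
\newcommand{\half}{\tfrac12}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\prox}{P}
\DeclareMathOperator{\Argmin}{Argmin}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\lspan}{span}
\DeclareMathOperator{\var}{var}
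\DeclareMathOperator{\jump}{jump}
\definecolor{shade}{rgb}{0.92,0.92,0.97}
\newcommand*\shadebox[1]{\colorbox{shade}{\hspace{1em}#1\hspace{1em}}}
\allowdisplaybreaks

\title{\textsf{Fluctuations of FISTA for Linearly Constrained\\ Convex Quadratic Minimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In April 2026, Bartz, Bauschke, Gao, and Moursi proved that FISTA converges
strongly when a convex quadratic function is minimized over a closed affine
subspace. Their argument resembles the proof of the mean ergodic theorem and,
as for that theorem, no uniform rate of convergence exists.

We ask instead \emph{how many times} the iterates can move by more than
$\varepsilon$ times the initial distance to the solution set. If $m$ linear
inequalities are imposed in addition to the affine constraint, then the
worst-case answer is of order $2^{\Theta(m)}/\varepsilon^2$. The upper bound
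involves neither the dimension nor any condition number, and it extends to all
convex piecewise quadratic objectives. The lower bound comes from quadratic
programs on which FISTA passes close to exponentially many orthonormal vectors
on its way to the solution $0$.
\end{abstract}

\section{Introduction}

Our standing assumptions are that
\begin{subequations}\label{intro}
\begin{empheq}[box=\shadebox]{align}
&X\text{ is a real Hilbert space,}\\
&f\colon X\to\RR\text{ is convex and $\beta$-smooth, with }\beta>0,\\
&g\colon X\to\left]-\infty,+\infty\right]\text{ is proper, convex, and lower semicontinuous,}\\
&F:=f+g,\qquad S:=\Argmin F\neq\varnothing,\qquad \mu:=\min F(X).
\end{empheq}
\end{subequations}
We fix real parameters $(t_n)_\nnn$ with
\begin{subequations}\label{FISTA}
\begin{empheq}[box=\shadebox]{equation}\label{e:t}
t_0=1,\qquad t_n\geq\frac{n+2}{2},\qquad t_{n+1}^2-t_{n+1}\leq t_n^2 .
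\end{empheq}
Starting from $y_0=x_0\in X$, Beck and Teboulle's FISTA \cite{BT} computes
\begin{empheq}[box=\shadebox]{equation}\label{e:iter}
x_{n+1}:=\prox_{\frac1\beta g}\big(y_n-\tfrac1\beta\nabla f(y_n)\big),\qquad
y_{n+1}:=x_{n+1}+\frac{t_n-1}{t_{n+1}}(x_{n+1}-x_n).
\end{empheq}
\end{subequations}
The qualitative behaviour of these iterates was clarified only recently.

\begin{fact}[Bo\c{t}-Fadili-Nguyen and Jang-Ryu, 2025; Bauschke-Tung, 2026]
\label{f:weak}
The sequence $(x_n)_\nnn$ converges weakly to a point in $S$
{\rm(}see {\rm\cite{BFN,JR,BM})}. Strong convergence can fail, even if $f$ is
quadratic and $g$ is the indicator function of a closed convex cone
{\rm(}see {\rm\cite{BTung})}.
\end{fact}

\begin{fact}[Bartz-Bauschke-Gao-Moursi, 2026]\label{f:strong}
{\rm(See \cite[Theorem~4.1]{BBGM}.)}
If $f=\half\|A\cdot-b\|^2$, with $A$ continuous and linear, and $g=\iota_V$,
with $V$ a closed affine subspace, then $x_n\to P_Sx_0$.
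\end{fact}

Fact~\ref{f:strong} removed the closedness assumptions made in \cite{MNPV}. It
admits no uniform rate: if $X=V=\RR$, $\beta=1$, and $f(x)=\lambda x^2/2$, then
each fixed iterate tends to $x_0$ as $\lambda\downarrow0$. Its proof, however,
is the density argument known from the mean ergodic theorem, and that theorem
has a uniform version of a different kind. The \emph{quadratic variation} of a
sequence in $X$ is
\[
\var(x_n):=\sup\Big\{\sum_{j=1}^r\|x_{k_j}-x_{k_{j-1}}\|^2\ \Big|\
r\geq1,\ 0\leq k_0<\dots<k_r\Big\}.
\]
Its \emph{number of $\delta$-jumps}, $\jump_\delta(x_n)$, is the supremum of all
$r$ for which there are indices $a_1<b_1\leq a_2<b_2\leq\dots\leq a_r<b_r$ with
$\|x_{b_j}-x_{a_j}\|>\delta$ for every $j$. Clearly,
\begin{equation}\label{e:cheb}
\delta^2\jump_\delta(x_n)\leq\var(x_n)\qquad(\delta>0),
\end{equation}
and a sequence converges strongly if and only if it has finitely many
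$\delta$-jumps for every $\delta>0$.

\begin{fact}[Jones-Ostrovskii-Rosenblatt, 1996]\label{f:JOR}
{\rm(See \cite{JOR}, and also \cite{AR}.)}
There is an absolute constant $c$ such that
$\var\big(\frac1{n+1}\sum_{k=0}^nL^kx\big)\leq c\|x\|^2$ for every linear
nonexpansive $L\colon X\to X$ and every $x\in X$.
\end{fact}

We ask whether \emph{the number of jumps of FISTA is likewise bounded
independently of the data, and how much each additional linear inequality
constraint costs.} Let $\mathcal N(m,\varepsilon)$ be the supremum of the
number of $\varepsilon d_S(x_0)$-jumps of FISTA, taken over all problems as in
Fact~\ref{f:strong} to which $m\geq0$ linear inequalities have been added, and
over all starting points. Our answer (Theorem~\ref{t:QP}) is
\begin{equation}\label{e:answer}
\frac{2^{m/2-13}}{\varepsilon^2}\ \leq\ \mathcal N(m,\varepsilon)\ \leq\
\frac{(m+1)\,2^{2m+19}}{\varepsilon^2}\qquad\big(0<\varepsilon\leq\half\big).
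\end{equation}
For $m=0$, this is a sharp uniform version of the convergence in
Fact~\ref{f:strong}. For growing $m$, it measures how quickly the failure in
Fact~\ref{f:weak} sets in. To the best of our knowledge, both inequalities are
new also in Euclidean spaces.

Section~\ref{s:aux} contains estimates for FISTA and for gradient flows. In
Section~\ref{s:main}, we bound the quadratic variation of FISTA for piecewise
quadratic objectives. Section~\ref{s:QP} provides the lower bound and a
comparison with earlier work. None of the three facts above is used in the
proofs. For unexplained notation, see \cite{BC}.

\section{Auxiliary results}\label{s:aux}

By a \emph{quadratic function} we mean a function
$x\mapsto\half\scal{x}{Qx}+\scal{c}{x}+\gamma$ on $X$ whose Hessian $Q$ is
continuous, self-adjoint, and positive semidefinite. We write
$\|h\|_Q:=\scal{h}{Qh}^{1/2}$.

\begin{definition}\label{d:type}
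Let $M\geq1$ and $m\geq0$ be integers. We say that $F$ is \emph{piecewise
quadratic of type $(M,m)$} if $\dom F=C_1\cup\dots\cup C_M$, where each piece
has the form
\begin{equation}\label{e:piece}
C=\{x\in V\mid \scal{a_j}{x}\leq\gamma_j\text{ for }j=1,\dots,m\}
\end{equation}
with $V$ a closed affine subspace, and where $F$ coincides on each piece with a
quadratic function. All these data may vary from piece to piece. For a piece
\eqref{e:piece} and $I\subseteq\{1,\dots,m\}$, we set
\[
V_I:=\{x\in V\mid\scal{a_j}{x}=\gamma_j\text{ for all }j\in I\}.
\]
The number of pairs (piece, $I$) is $K:=M2^m$.
\end{definition}

In finite dimensions, these are the convex piecewise linear-quadratic functions
of \cite{RW}. The definition concerns only the sum $F$, and not its splitting
into $f$ and $g$.

It will be convenient to work with the normalization
\begin{equation}\label{e:norm}
\beta=1,\qquad\mu=0,\qquad 0\in S.
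\end{equation}
We use the customary auxiliary points $z_0:=x_0$ and
$z_{n+1}:=x_n+t_n(x_{n+1}-x_n)$, the energies
\[
E_0(u):=\half\|x_0-u\|^2,\qquad
E_{n+1}(u):=t_n^2F(x_{n+1})+\half\|z_{n+1}-u\|^2,
\]
and the functions
\[
\ell_n(u):=F(x_{n+1})+\half\|u-x_{n+1}\|^2-\half\|u-y_n\|^2 .
\]
Note that $\ell_n$ is affine, with gradient $y_n-x_{n+1}$. When $\beta=1$, the
fundamental prox-grad inequality \cite[Theorem~10.16]{Beck} gives
$\ell_n\leq F$. The next lemma is the energy argument of \cite{BT}, in which we
retain two terms that are usually discarded.

\begin{lemma}\label{l:energy}
Assume \eqref{intro}, \eqref{FISTA}, and \eqref{e:norm}. Then:
\begin{enumerate}
\item\label{l:energy1}
$t_n\leq n+1$, the sequence $(E_n(0))_\nnn$ is decreasing, and
$\sum_{\nnn}t_n|\ell_n(0)|\leq\half\|x_0\|^2$.
\item\label{l:energy2}
The points $x_n,y_n,z_n$ have norm at most $\|x_0\|$. Both $\|x_{n+1}-x_n\|$
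and $\|y_n-x_n\|$ are at most $4\|x_0\|/(n+2)$. If $n\geq1$, then
$F(x_n)\leq2\|x_0\|^2/n^2$.
\item\label{l:energy3}
Suppose that $F$ coincides on a convex set $C$ with a quadratic function with
Hessian $Q$. Then, for all $u\in C$ and $N\geq1$,
\[
\sum_{n\leq N,\ x_n\in C}n\|x_n-u\|_Q^2\leq2\|x_0-u\|^2+12N^2F(u).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{e:t}, $(t_{n+1}-1)^2\leq t_n^2$; hence $t_n\leq n+1$. From
\eqref{e:iter} and the definition of $z_n$,
\begin{equation}\label{e:convex}
y_n=\big(1-\tfrac1{t_n}\big)x_n+\tfrac1{t_n}z_n,\qquad
x_{n+1}=\big(1-\tfrac1{t_n}\big)x_n+\tfrac1{t_n}z_{n+1}.
\end{equation}
Given $u\in X$, set $u_n:=(1-\frac1{t_n})x_n+\frac1{t_n}u$. Then
\eqref{e:convex} yields
\begin{equation}\label{e:identity}
t_n^2F(x_{n+1})+\half\|z_{n+1}-u\|^2-\half\|z_n-u\|^2=t_n^2\ell_n(u_n).
\end{equation}
The right side equals $t_n\ell_n(u)+(t_n^2-t_n)\ell_n(x_n)$. Its second term
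vanishes if $n=0$, and it is at most $t_{n-1}^2F(x_n)$ if $n\geq1$. Thus
\begin{equation}\label{e:energy}
E_{n+1}(u)\leq E_n(u)+t_n\ell_n(u)\leq E_n(u)+t_nF(u).
\end{equation}

\ref{l:energy1}: Take $u=0$ in \eqref{e:energy}, and note that
$\ell_n(0)\leq F(0)=0$.

\ref{l:energy2}: Combine $E_n(0)\leq\half\|x_0\|^2$ with \eqref{e:convex} and
\eqref{e:t}.

\ref{l:energy3}: If $x_n\in C$, then
\[
t_n^2\ell_n(u_n)\leq t_n^2F(u_n)
=t_nF(u)+(t_n^2-t_n)F(x_n)-\half(t_n-1)\|x_n-u\|_Q^2 .
\]
Hence \eqref{e:identity} gives
$E_{n+1}(u)\leq E_n(u)+t_nF(u)-\frac n4\|x_n-u\|^2_Q$. For the remaining
indices we use \eqref{e:energy}. Now sum over $n\leq N$, and observe that
$t_0+\dots+t_N\leq3N^2$.
\end{proof}

\begin{lemma}\label{l:steps}
Assume \eqref{intro}, \eqref{FISTA}, and \eqref{e:norm}. Then:
\begin{enumerate}
\item\label{l:steps1}
If $u\in X$ and $\gamma\geq0$ satisfy $\scal{y_k-x_{k+1}}{u}\leq\gamma$ for all
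$k$, then $\scal{x_n-x_{n+1}}{u}\leq(n+1)\gamma$ for all $n$.
\item\label{l:steps2}
There are numbers $e_n\geq0$ with $\sum_\nnn e_n\leq\half\|x_0\|^2$ such that
\[
(\forall\nnn)(\forall u\in X)\quad\scal{x_n-x_{n+1}}{u}\leq(n+1)F(u)+e_n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For $k\leq n$, set $\pi_{n,k}:=\prod_{j=k}^{n-1}(t_j-1)/t_{j+1}\geq0$. By
\eqref{e:iter} and induction,
\[
x_n-x_{n+1}=\sum_{k=0}^n\pi_{n,k}(y_k-x_{k+1}).
\]
Since $\pi_{n,k}\leq t_k/t_n\leq2(k+1)/(n+2)$, we have
$\sum_{k\leq n}\pi_{n,k}\leq n+1$, and \ref{l:steps1} follows. Next,
$\scal{y_k-x_{k+1}}{u}=\ell_k(u)-\ell_k(0)\leq F(u)+|\ell_k(0)|$. Thus the
inequality in \ref{l:steps2} holds with
$e_n:=\sum_{k\leq n}\pi_{n,k}|\ell_k(0)|$. Finally, telescoping
$\pi_{n,k}=t_n\pi_{n,k}-t_{n+1}\pi_{n+1,k}$ gives
$\sum_{n\geq k}\pi_{n,k}\leq t_k$, and so Lemma~\ref{l:energy}\ref{l:energy1}
bounds $\sum_ne_n$.
\end{proof}

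We shall compare FISTA with the gradient flow of the Moreau envelope
\begin{equation}\label{e:env}
\Phi(x):=\min_{p\in X}\big(F(p)+\half\|x-p\|^2\big).
\end{equation}
Recall that $\Phi$ is convex, that $\mu\leq\Phi\leq F$, and that
$\nabla\Phi=\Id-\prox_F$ is nonexpansive \cite[Chapter~12]{BC}.

\begin{lemma}\label{l:env}
Suppose that $F$ is piecewise quadratic of type $(M,m)$. Then there are
quadratic functions $\varphi_1,\dots,\varphi_K$ such that every $x\in X$
satisfies $\Phi(x)=\varphi_k(x)$ and $\nabla\Phi(x)=\nabla\varphi_k(x)$ for
some $k$.
\end{lemma}
\begin{proof}
Consider a piece \eqref{e:piece}, its quadratic function $q$, and a set $I$
with $V_I\neq\varnothing$. The proximal mapping of $q+\iota_{V_I}$ is affine,
because its graph is described by the conditions $p\in V_I$ and
$x-p-\nabla q(p)\perp V_I-V_I$. Hence the Moreau envelope of $q+\iota_{V_I}$ is
a quadratic function. There are at most $K$ such envelopes.

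Now let $x\in X$ and $p:=\prox_Fx$. Choose a piece $C$ containing $p$, and let
$I$ index its inequalities that are active at $p$. The point $p$ minimizes
$q+\half\|x-\cdot\|^2$ over $C$, and $C$ contains a neighbourhood of $p$
relative to $V_I$. By convexity, $p$ minimizes this function over $V_I$.
Therefore the envelopes of $F$ and of $q+\iota_{V_I}$ have the same value and
the same gradient at $x$.
\end{proof}

The following estimate is the reason why no condition number appears in our
results. It bounds the length of every one-dimensional projection of a
trajectory.

\begin{proposition}\label{p:flow}
Suppose that $F$ is piecewise quadratic of type $(M,m)$ and that $\mu=0$. Let
$\xi\colon[0,\tau]\to X$ solve $\dot\xi=-\nabla\Phi(\xi)$, and set
$J:=\int_0^\tau\Phi(\xi(t))\,dt$. Then
\[
\int_0^\tau|\scal{\dot\xi(t)}{h}|\,dt\leq5\sqrt{KJ}
\qquad\text{whenever }\|h\|\leq1 .
\]
In particular, $\|\xi(\tau)-\xi(0)\|\leq5\sqrt{KJ}$.
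\end{proposition}
\begin{proof}
The function $v:=\nabla\Phi\circ\xi=-\dot\xi$ is Lipschitz, hence
differentiable almost everywhere. Let $\varphi_k$ be as in Lemma~\ref{l:env},
with Hessian $H_k$. The compact sets
\[
B_k:=\{t\in[0,\tau]\mid\Phi(\xi(t))=\varphi_k(\xi(t))\text{ and }
v(t)=\nabla\varphi_k(\xi(t))\}
\]
cover $[0,\tau]$. Discard the empty ones, and partition $[0,\tau]$ into Borel
sets $A_k\subseteq B_k$. We have $\dot v=-H_kv$ at each nonisolated point of
$B_k$ at which $v$ is differentiable. Thus
$\frac d{dt}\|v\|^2=-2\|v\|_{H_k}^2$ almost everywhere on $A_k$, and so $\|v\|$
is decreasing. Since $\frac d{dt}\Phi(\xi)=-\|v\|^2$ and $\Phi\geq0$, two
integrations by parts give
\begin{equation}\label{e:parts}
\sum_k\int_{A_k}t^2\|v\|_{H_k}^2\,dt\leq\int_0^\tau t\|v\|^2\,dt\leq J .
\end{equation}

Fix $k$. Let $s:=\max B_k$, and set $w(t):=\xi(t)-\xi(s)$ for $t\in A_k$. Then
$v(t)=v(s)+H_kw(t)$. Because $\|v\|$ is decreasing,
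$\|v(s)\|\|w(t)\|\leq\int_t^s\|v\|^2\leq\Phi(\xi(t))$. Expanding $\varphi_k$ at
$\xi(s)$, we deduce
\begin{equation}\label{e:w}
\|w(t)\|_{H_k}^2=2\big(\Phi(\xi(t))-\Phi(\xi(s))-\scal{v(s)}{w(t)}\big)
\leq4\Phi(\xi(t)).
\end{equation}
Moreover, $\int_{A_k}t\,dt\geq\half|A_k|^2$, where $|A_k|$ is the Lebesgue
measure of $A_k$. Hence
\begin{equation}\label{e:last}
|A_k|^2\|v(s)\|^2\leq2\int_{A_k}t\|v\|^2\,dt .
\end{equation}
Now set $h_k(t):=(\Id+tH_k)^{-1}h$. Then $\|h_k(t)\|\leq1$ and
$0\leq\scal{h_k(t)}{h}\leq1$. Since
$\frac d{dt}\scal{h_k}{h}=-\|h_k\|_{H_k}^2$, it follows that
$\int_0^\tau\|h_k\|_{H_k}^2\,dt\leq1$. On $A_k$, the identity $h=h_k+tH_kh_k$
yields
\[
\scal{v}{h}=\scal{v(s)}{h_k}+\scal{w}{H_kh_k}+t\scal{v}{H_kh_k}.
\]
By Cauchy--Schwarz, \eqref{e:w}, and \eqref{e:last},
\[
\int_{A_k}|\scal vh|\,dt\leq
\Big(2\int_{A_k}t\|v\|^2dt\Big)^{1/2}
+\Big(4\int_{A_k}\Phi(\xi)\,dt\Big)^{1/2}
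+\Big(\int_{A_k}t^2\|v\|_{H_k}^2dt\Big)^{1/2}.
\]
We sum over $k$, and apply Cauchy--Schwarz together with \eqref{e:parts}. The
total is at most $(\sqrt2+2+1)\sqrt{KJ}\leq5\sqrt{KJ}$.
\end{proof}

\section{Abstract Main Result: Piecewise Quadratic Objectives}\label{s:main}

The discrete counterpart of the integral $J$ is $\sum_nnF(x_n)$, and the rate
$F(x_n)=\mathcal O(1/n^2)$ just fails to control this sum.
Lemma~\ref{l:energy}\ref{l:energy3} controls its quadratic part. We remove the
linear part by moving the iterates slightly, along finitely many fixed
directions.

\begin{lemma}\label{l:slide}
Assume \eqref{intro}, \eqref{FISTA}, \eqref{e:norm}, and $\|x_0\|=1$. Suppose
that $F$ is piecewise quadratic of type $(M,m)$. Then there are at most $K$
pairs $(n_\kappa,h_\kappa)$, with $n_\kappa\geq1$ an integer and
$\|h_\kappa\|\leq1$, and there is a sequence $(p_n)_{n\geq1}$ in $X$ such that
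\begin{equation}\label{e:slide1}
x_n-p_n=\sum_{\kappa\colon n_\kappa\leq n}\theta_{n,\kappa}h_\kappa
\quad\text{with}\quad0\leq\theta_{n,\kappa}\leq(n_\kappa/n)^2,
\end{equation}
and
\begin{equation}\label{e:slide2}
\sum_{n\geq1}nF(p_n)\leq110(m+1)K .
\end{equation}
\end{lemma}
\begin{proof}
Assign each $n\geq1$ to one piece that contains $x_n$. The pieces are treated
separately, so we fix a piece $C$ as in \eqref{e:piece}, with quadratic
function $q$ and Hessian $Q$. It suffices to handle the indices assigned to $C$
with $2^m$ in place of $K$. Write $\bar m:=m+1$, let $B$ be the closed ball of
radius $2$ centred at $0$, and set
\[
|h|_n:=\big(\|h\|^2+n^2\|h\|_Q^2\big)^{1/2}.
\]
Note that $|h|_n/n$ is decreasing in $n$.

Let $I\subseteq\{1,\dots,m\}$ be such that $C\cap V_I\cap B\neq\varnothing$.
Choose a minimizer $u_I$ of $q$ over this weakly compact convex set, and put
$L_I(p):=\scal{\nabla q(u_I)}{p-u_I}$. Then
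\begin{equation}\label{e:taylor}
q(p)=q(u_I)+L_I(p)+\half\|p-u_I\|_Q^2,
\end{equation}
and all three terms on the right are nonnegative when $p\in C\cap V_I\cap B$.
Define
\[
\nu_I(n):=\sup\{\scal{\nabla q(u_I)}{h}\mid h\in V_I-V_I,\ |h|_n\leq1\},
\]
and let $n_I$ be the smallest $n\geq1$ with $n^2\nu_I(n)>5\bar m$. Since
$n\nu_I(n)$ is increasing in $n$, such an $n$ exists unless $\nu_I\equiv0$, in
which case we set $n_I:=+\infty$. The same monotonicity gives
\begin{equation}\label{e:nu}
\sum_{1\leq n<n_I}n\,\nu_I(n)\leq5\bar m .
\end{equation}
If $n_I<+\infty$, we pick $h_I\in V_I-V_I$ with $|h_I|_{n_I}\leq1$ and
$\scal{\nabla q(u_I)}{h_I}\geq5\bar m/n_I^2$. The pairs $(n_I,h_I)$ are those
in the statement.

Let $n$ be assigned to $C$. Starting from $p:=x_n$, we run the following
procedure.
\begin{enumerate}[label=\textup{(\alph*)}]
\item Let $I$ index the inequalities active at $p$. If $n<n_I$, then stop.
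\item Otherwise, replace $p$ by $p-\theta h_I$, where $\theta\geq0$ is maximal
subject to $p-\theta h_I\in C$ and $L_I(p-\theta h_I)\geq0$. If now $L_I(p)=0$,
then stop; if not, then return to (a).
\end{enumerate}
A return to (a) means that a further inequality has become active. Hence there
are at most $\bar m$ moves, and no $h_I$ is used twice.

\textbf{Claim:} After $j$ moves, $|p-x_n|_n\leq j/\bar m$ and
$n\sqrt{2q(p)}\leq2+j/\bar m$.\\
For $j=0$, this is Lemma~\ref{l:energy}\ref{l:energy2}. Suppose that it holds
for some $j$, and that another move is made. Then $p\in C\cap V_I\cap B$, so
$u_I$ is defined, and \eqref{e:taylor} gives
$0\leq L_I(p)\leq q(p)\leq5/n^2$. Consequently,
\begin{equation}\label{e:theta}
\theta\leq\frac{n_I^2}{\bar m\,n^2}
\qquad\text{and}\qquad
|\theta h_I|_n\leq\theta\,\frac{n}{n_I}\leq\frac{n_I}{\bar m\,n}\leq\frac1{\bar m}.
\end{equation}
The move keeps $L_I$ nonnegative and does not increase it. By \eqref{e:taylor}
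and the triangle inequality, $\sqrt{2q(p)}$ therefore grows by at most
$\|\theta h_I\|_Q\leq1/(\bar mn)$. This proves the \textbf{Claim}.

Let $p_n$ and $I(n)$ be the values of $p$ and $I$ when the procedure stops.
Then \eqref{e:slide1} follows from \eqref{e:theta}. For $I=I(n)$, the
\textbf{Claim} and \eqref{e:taylor} show that
\begin{equation}\label{e:expire}
p_n\in C\cap V_I\cap B,\qquad n^2q(u_I)\leq5,\qquad|p_n-u_I|_n^2\leq16+9=25 .
\end{equation}
Hence $L_I(p_n)\leq5\nu_I(n)$ if $n<n_I$, while $L_I(p_n)=0$ otherwise. By
\eqref{e:taylor},
\begin{equation}\label{e:four}
nF(p_n)\leq nq(u_I)+nL_I(p_n)+n\|x_n-u_I\|_Q^2+n\|x_n-p_n\|_Q^2 .
\end{equation}
Fix $I$, and sum over finitely many indices $n$ with $I(n)=I$, the largest
being $N$. By \eqref{e:expire}, $N^2q(u_I)\leq5$. Thus the first term on the
right of \eqref{e:four} contributes at most $5$. The second contributes at most
$25\bar m$, by \eqref{e:nu}. The third contributes at most
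$2\cdot9+12\cdot5=78$, by Lemma~\ref{l:energy}\ref{l:energy3}.

For the fourth term, \eqref{e:theta} and Cauchy--Schwarz give
\[
n\|x_n-p_n\|_Q^2\leq\frac{|x_n-p_n|_n^2}{n}
\leq\sum_{I\colon n_I\leq n}\frac{n_I^2}{n^3}.
\]
Since $\sum_{n\geq a}a^2/n^3\leq\frac32$ for every integer $a\geq1$, the sum of
these terms over all $n$ is at most $\frac32\cdot2^m$. Altogether, the indices
assigned to $C$ contribute at most $(85+25\bar m)2^m\leq110\bar m2^m$.
\end{proof}

\begin{theorem}[Main Result]\label{t:main}
Assume \eqref{intro} and \eqref{FISTA}, and suppose that $F$ is piecewise
quadratic of type $(M,m)$. Then
\begin{equation}\label{e:main}
\var(x_n)\leq2^{19}(m+1)\,4^mM^2\,d_S^2(x_0).
\end{equation}
In particular, $(x_n)_\nnn$ and $(y_n)_\nnn$ converge strongly to the same
point in $S$.
\end{theorem}
\begin{proof}
If $x_0\in S$, then both sequences are constant. Otherwise, set $s:=P_Sx_0$ and
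$R:=d_S(x_0)$, and replace $f$ and $g$ by $(f(s+R\,\cdot)-\mu)/(\beta R^2)$ and
$g(s+R\,\cdot)/(\beta R^2)$. This preserves the type, and the iterates become
$(x_n-s)/R$ and $(y_n-s)/R$. We may therefore assume \eqref{e:norm} and
$\|x_0\|=1$.

Take $e_n$ from Lemma~\ref{l:steps}, and take $n_\kappa,h_\kappa,p_n$ from
Lemma~\ref{l:slide}. Set $\bar m:=m+1$ and
$\rho_n:=\sum_{\kappa\colon n_\kappa\leq n}(n_\kappa/n)^2$. Then
\begin{equation}\label{e:rho}
\|x_n-p_n\|\leq\rho_n,\qquad\sum_{n\geq1}\frac{\rho_n}{n}\leq\tfrac32K,\qquad
\sum_{n\geq1}(n+1)F(p_n)\leq220\bar mK .
\end{equation}

\textbf{Claim~1:} There are numbers $\eta_n\geq0$ with
$\sum_{n\geq1}\eta_n\leq232\bar mK$ such that
\begin{equation}\label{e:EVI}
(\forall n\geq1)(\forall u\in X)\quad
\half\|x_{n+1}-u\|^2\leq\half\|x_n-u\|^2+(n+1)\Phi(u)+\eta_n .
\end{equation}
Set $d_n:=x_n-x_{n+1}$ and $\sigma_n:=\half\|x_{n+1}\|^2-\half\|x_n\|^2$. By
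Lemma~\ref{l:steps}\ref{l:steps2} and Lemma~\ref{l:energy}\ref{l:energy2},
\[
-\sigma_n\leq\scal{d_n}{x_n}=\scal{d_n}{p_n}+\scal{d_n}{x_n-p_n}
\leq(n+1)F(p_n)+e_n+4\rho_n/n .
\]
So the negative parts of $(\sigma_n)_{n\geq1}$ sum to at most
$220\bar mK+\half+6K$. Because the partial sums of $(\sigma_n)_{n\geq1}$ never
exceed $\half$, the positive parts $\sigma_n^+$ sum to at most $227\bar mK$.
Now let $u\in X$ and $p:=\prox_Fu$. Then
\begin{align*}
\half\|x_{n+1}-u\|^2-\half\|x_n-u\|^2
&=\sigma_n+\scal{d_n}{p}+\scal{d_n}{u-p}\\
&\leq\sigma_n+(n+1)F(p)+e_n+\half\|d_n\|^2+\half\|u-p\|^2\\
&\leq(n+1)\Phi(u)+\sigma_n^++e_n+\half\|d_n\|^2 .
\end{align*}
Since $\sum_{n\geq1}\half\|d_n\|^2\leq4$, \textbf{Claim~1} holds with
$\eta_n:=\sigma_n^++e_n+\half\|d_n\|^2$.

We set
\begin{equation}\label{e:omega}
\omega_n:=2(n+1)F(p_n)+\eta_n,\qquad\text{so that}\qquad
\sum_{n\geq1}\omega_n\leq672\bar mK .
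\end{equation}
Call a pair of indices $a<b$ \emph{regular} if $a\geq1$ and no $n_\kappa$ lies
strictly between $a$ and $b$. Fix a regular pair, and write
$\Delta:=\|x_b-x_a\|$ and $\Omega:=\sum_{a\leq n<b}\omega_n$.

\textbf{Claim~2:} $\Delta^2\leq200K\Omega+5000K^2\rho_a^2$.\\
Set $\tau_a:=0$ and $\tau_{n+1}:=\tau_n+2(n+1)$. Let $\xi$ solve
$\dot\xi=-\nabla\Phi(\xi)$ on $[0,\tau_b]$, with $\xi(0)=x_a$. Put
$\xi_n:=\xi(\tau_n)$, $J_n:=\int_{\tau_n}^{\tau_{n+1}}\Phi(\xi)\,dt$, and
$J:=\sum_{a\leq n<b}J_n$. Let $a\leq n<b$. Since $\Phi$ is convex and
$\Phi\leq F$,
\begin{align*}
\tfrac{d}{dt}\half\|\xi-x_n\|^2
&=\scal{\nabla\Phi(\xi)}{p_n-\xi}-\scal{\dot\xi}{x_n-p_n}\\
&\leq F(p_n)-\Phi(\xi)
+\sum_{\kappa\colon n_\kappa\leq a}(n_\kappa/a)^2\,|\scal{\dot\xi}{h_\kappa}|.
\tag{by \eqref{e:slide1} and regularity}
\end{align*}
Since $\Phi\circ\xi$ is decreasing, $(n+1)\Phi(\xi_{n+1})\leq\half J_n$, and so
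\eqref{e:EVI} gives
\[
\half\|\xi_{n+1}-x_{n+1}\|^2\leq\half\|\xi_{n+1}-x_n\|^2+\half J_n+\eta_n .
\]
We integrate the first estimate over $[\tau_n,\tau_{n+1}]$, add the second, and
sum over $n$. This yields
\begin{align*}
\half\|\xi_b-x_b\|^2+\half J
&\leq\Omega+\sum_{\kappa\colon n_\kappa\leq a}(n_\kappa/a)^2
\int_0^{\tau_b}|\scal{\dot\xi}{h_\kappa}|\,dt\\
&\leq\Omega+5\rho_a\sqrt{KJ}\tag{by Proposition~\ref{p:flow}}\\
&\leq\Omega+\tfrac14J+25K\rho_a^2 .
\end{align*}
Hence $2\|\xi_b-x_b\|^2+J\leq4\Omega+100K\rho_a^2$. Proposition~\ref{p:flow}
also gives $\|\xi_b-x_a\|^2\leq25KJ$. Thus
$\Delta^2\leq2\|\xi_b-x_b\|^2+50KJ\leq50K(4\Omega+100K\rho_a^2)$, which is
\textbf{Claim~2}.

\textbf{Claim~3:}
$\Delta^2\leq K\sum_{a\leq n<b}\big(400\,\omega_n+1200\rho_n/n\big)$.\\
If $\Delta\geq100K\rho_a$, then \textbf{Claim~2} implies
$\Delta^2\leq400K\Omega$. So suppose that $\Delta<100K\rho_a$. By
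Lemma~\ref{l:energy}\ref{l:energy2}, $a\Delta\leq4(b-a)$ and $\Delta\leq2$;
therefore $b\Delta\leq6(b-a)$. Regularity gives $\rho_n=\rho_aa^2/n^2$ for
$a\leq n<b$, whence
\[
\sum_{a\leq n<b}\frac{\rho_n}{n}\geq\rho_a\int_a^b\frac{a^2}{t^3}\,dt
\geq\frac{\rho_a}{2}\Big(1-\frac ab\Big)\geq\frac{\rho_a\Delta}{12}
\geq\frac{\Delta^2}{1200K}.
\]
This proves \textbf{Claim~3}.

Finally, let $0\leq k_0<\dots<k_r$. At most $K+1$ of the pairs $(k_{j-1},k_j)$
are not regular, and each of them has $\|x_{k_j}-x_{k_{j-1}}\|^2\leq4$. By
\textbf{Claim~3}, \eqref{e:rho}, and \eqref{e:omega},
\[
\sum_{j=1}^r\|x_{k_j}-x_{k_{j-1}}\|^2
\leq4(K+1)+400\cdot672\,\bar mK^2+1800K^2\leq2^{19}\bar mK^2 .
\]
This is \eqref{e:main}. In view of \eqref{e:cheb}, $(x_n)_\nnn$ is a Cauchy
sequence. By Lemma~\ref{l:energy}\ref{l:energy2} and lower semicontinuity, its
limit belongs to $S$ and is also the limit of $(y_n)_\nnn$.
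\end{proof}

\section{Quadratic Minimization with Linear Inequality Constraints}\label{s:QP}

We now turn to the problem of minimizing $\half\|Ax-b\|^2$ subject to
$x\in C$, where
\begin{subequations}\label{QP}
\begin{empheq}[box=\shadebox]{align}
&A\text{ is continuous and linear from $X$ to a real Hilbert space }Y,\quad b\in Y,\\
&C\text{ is the intersection of a closed affine subspace and $m$ closed halfspaces},\\
&f=\half\|A\cdot-b\|^2,\qquad g=\iota_C,\qquad\beta\geq\|A^*A\|.
\end{empheq}
\end{subequations}
Here $F$ has type $(1,m)$. We will show that the exponential factor in
\eqref{e:main} cannot be avoided.

As in Hundal's example \cite{Hundal}, the iterates will be led along quarter
circles joining orthonormal vectors. Polyhedral approximation of a circle with
logarithmically many inequalities goes back to Ben-Tal and Nemirovski
\cite{BN}. Our mechanism is different: the objective forces the coordinates to
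zero one after the other, and rapidly decreasing weights allow each inequality
to be reused many times.

\begin{lemma}\label{l:gadget}
Let $m\in\NN$. There exist a Euclidean space $Z$ with a basis of unit vectors
$v_0,\dots,v_{N-1}$, and linear functionals $b_1,\dots,b_m$ on $Z$, such that:
\begin{enumerate}
\item\label{g1} $b_i(v_j)\geq0$ for all $i$ and $j$.
\item\label{g2} Some $P\geq2^{m/2-10}$ of the basis vectors are mutually
orthogonal.
\item\label{g3} If $0\leq k\leq N-2$, $z\in\lspan\{v_k,\dots,v_{N-1}\}$,
$\|z\|\leq2$, and $b_i(z)\geq0$ for all $i$, then
$\scal{v_{k+1}-v_k}{z}>-1/(100N)$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $m<20$, take $Z=\RR$, $N=P=1$, $v_0=1$, and $b_i=0$. Now let $m\geq20$, and
set
\[
L:=\lfloor m/2\rfloor-1,\qquad P:=2^{L-8},\qquad N:=2^LP,\qquad
\theta:=\pi/2^{L+1}.
\]
Then $P\geq2^{m/2-10}$ and $N\theta^2=\pi^2/1024<1/100$. Fix
$\gamma\in\left]0,1\right[$ with $\theta^2+5\gamma<1/(100N)$.

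\emph{The basis.} Let $e_0,\dots,e_P,e'_0,\dots,e'_{N-1}$ be orthonormal. Write
each $k\in\{0,\dots,N-1\}$ as $k=2^Lp+s$ with $0\leq s<2^L$, and define
$p(k):=p$,
\[
w_k:=\cos(s\theta)e_p+\sin(s\theta)e_{p+1},\qquad
w'_k:=-\sin(s\theta)e_p+\cos(s\theta)e_{p+1}.
\]
Then $w_{k+1}=(\cos\theta)w_k+(\sin\theta)w_k'$ for $k\leq N-2$. The unit
vectors $v_k:=\sqrt{1-\gamma^2}\,w_k+\gamma e'_k$ are linearly independent, and
those with $s=0$ are mutually orthogonal. This gives \ref{g2}. Let $Z$ be the
span of all $v_k$, and let $\chi_0,\dots,\chi_{N-1}$ be the associated
coordinate functionals. For $z\in Z$, we have $\gamma|\chi_j(z)|\leq\|z\|$ and
\begin{equation}\label{e:tangent}
\scal{v_{k+1}-(\cos\theta)v_k}{z}
=(1-\gamma^2)\sin\theta\sum_j\scal{w'_k}{w_j}\chi_j(z)
+\gamma^2\big(\chi_{k+1}(z)-(\cos\theta)\chi_k(z)\big).
\end{equation}

\emph{The functionals.} For each level $l\in\{1,\dots,L\}$, split
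$\{0,\dots,N-1\}$ into consecutive blocks of length $2^l$. The index $j$ lies
in block number $r_l(j):=\lfloor j/2^l\rfloor$. Set
\[
\alpha_l(j):=\Big(j-2^lr_l(j)-\frac{2^l-1}{2}\Big)\theta
\in\left]-\tfrac\pi4,\tfrac\pi4\right[ .
\]
This angle is negative on the left half of each block and positive on the right
half. For $\delta>0$, $l\in\{1,\dots,L\}$, and $i\in\{0,1\}$, define
\begin{gather*}
\phi_l:=\sum_{j\colon\alpha_l(j)>0}\delta^{r_l(j)}\cos(\alpha_l(j))\,\chi_j,\qquad
\psi_l:=\sum_{j\colon\alpha_l(j)>0}\delta^{r_l(j)}\sin(\alpha_l(j))\,\chi_j,\\
\sigma_i:=\sum_{j\colon p(j)-i\text{ is odd}}\delta^{p(j)}\scal{w_j}{e_{p(j)}}\,\chi_j .
\end{gather*}
We let $b_1,\dots,b_m$ be these $2L+2$ functionals, together with the zero
functional if $m$ is odd. They satisfy \ref{g1}.

\emph{Proof of \ref{g3}.} Fix $k$, and write $p:=p(k)$. The functional
\[
\Lambda_k:=\sum_{l\colon\alpha_l(k)<0}\delta^{-r_l(k)}
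\big(\cos(\alpha_l(k))\psi_l-\sin(\alpha_l(k))\phi_l\big)
+\delta^{-p-1}\scal{w_k'}{e_{p+1}}\,\sigma_{p\bmod2}
\]
is a nonnegative combination of $b_1,\dots,b_m$. We claim that
\begin{equation}\label{e:limit}
(\forall j\geq k)\quad\lim_{\delta\downarrow0}\Lambda_k(v_j)=\scal{w'_k}{w_j}.
\end{equation}
Indeed, the sum over $l$ takes at $v_j$ the value
\[
\sum_{l\colon\alpha_l(k)<0<\alpha_l(j)}\delta^{r_l(j)-r_l(k)}
\sin\big(\alpha_l(j)-\alpha_l(k)\big).
\]
All exponents are nonnegative. A level survives in the limit only if $k$ and
$j$ lie in the left and the right half of the same block. There is exactly one
such level if $j>k$ and $p(j)=p$, and there is none otherwise. So the limit is
$\sin((j-k)\theta)=\scal{w_k'}{w_j}$ if $p(j)=p$, and it is $0$ if $p(j)>p$.
The last term of $\Lambda_k(v_j)$ tends to
$\scal{w'_k}{e_{p+1}}\scal{w_j}{e_{p+1}}=\scal{w'_k}{w_j}$ if $p(j)=p+1$, and
to $0$ otherwise. Since $\scal{w_k'}{w_j}=0$ when $p(j)\geq p+2$, we obtain
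\eqref{e:limit}.

Every $z$ as in \ref{g3} satisfies $\Lambda_k(z)\geq0$, $\chi_j(z)=0$ for
$j<k$, and $|\chi_j(z)|\leq2/\gamma$ for all $j$. By \eqref{e:limit}, we can
therefore fix $\delta$ so small that
$\sum_j\scal{w'_k}{w_j}\chi_j(z)\geq-\gamma$ for all such $k$ and $z$. Then
\eqref{e:tangent} yields
\[
\scal{v_{k+1}-v_k}{z}\geq-\gamma-4\gamma-2(1-\cos\theta)
\geq-5\gamma-\theta^2>-\frac1{100N}.\qedhere
\]
\end{proof}

\begin{proposition}\label{p:lower}
Let $m,r\in\NN$, and let $(t_n)_\nnn$ satisfy \eqref{e:t}. There exist a
Euclidean space $X$, a $1$-smooth positive definite quadratic form $f$ on $X$,
linear functionals $a_1,\dots,a_m$ that are all positive at a common point, and
$x_0\in X$ with $\|x_0\|^2=r$, such that FISTA with $\beta=1$ and $g=\iota_C$,
where $C:=\{x\mid a_i(x)\geq0\text{ for all }i\}$, satisfies
\[
\jump_{1/2}(x_n)\geq2^{m/2-10}\,r .
\]
\end{proposition}
\begin{proof}
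Every such problem has $S=\{0\}$ and satisfies \eqref{e:norm}. Take
$Z,N,P,v_k,b_i$ from Lemma~\ref{l:gadget}, let $\chi_k$ be the coordinate
functionals of the basis, and set $\eta:=1/(100N)$. We construct a problem with
$Pr$ jumps by induction on $r$. For $r=0$, take $X=\RR$, $f(x)=x^2/2$,
$a_i(x)=x$, and $x_0=0$.

Suppose that the problem for $r$ is given, and mark its data, iterates, and
energies with a bar. Lemma~\ref{l:energy}\ref{l:energy3}, with $u=0$, shows
that $\sum_nn\|\bar x_n\|^2<+\infty$. Hence $\bar x_n\to0$ and
$\varliminf n^2(\|\bar x_{n-1}\|^2+\|\bar x_n\|^2)=0$. It follows that the
decreasing sequence $(\bar E_n(0))_\nnn$ tends to $0$. Select $Pr$ jumps, and
choose $n_*\geq1$ beyond all of them, such that $2\bar E_{n_*}(0)<0.01$ and
$\|\bar x_{n_*}\|^2<0.01$.

\textbf{Step~1: the new problem.}
Set $X:=\bar X\times Z$, $x_0:=(\bar x_0,v_0)$, and $R:=\|x_0\|=\sqrt{r+1}$. We
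identify $v_k$ with $(0,v_k)$, and we regard $\bar f$ and $\chi_k$ as functions
on $X$. For $\tau\geq0$ and $\lambda\in\RR_+^N$, define
\[
a_i(\bar x,z):=\bar a_i(\bar x)+\tau b_i(z),\qquad
f:=\bar f+\half\sum_{k=0}^{N-1}\lambda_k\chi_k^2 ,
\]
and denote the resulting cone by $C_\tau$. The $a_i$ are again all positive at
a common point.

Those $(\bar x,z)$ with $\bar a_i(\bar x)>0$ for all $i$ are dense in
$C_0=\bar C\times Z$, and each of them lies in $C_\tau$ for small $\tau$.
Conversely, limits of points of $C_\tau$, as $\tau\downarrow0$, lie in $C_0$.
Hence $P_{C_\tau}\to P_{C_0}$ pointwise (see \cite[Proposition~4.9]{RW}).
Because projectors are nonexpansive, each FISTA iterate is continuous in
$(\tau,\lambda)$ at $(0,0)$, where it equals $(\bar x_n,v_0)$.

We can thus fix $\tau>0$ such that, for every
$\lambda\in\left]0,\tau\right]^N$, the form $f$ is $1$-smooth, the $Pr$
selected jumps still exceed $\half$, and both $2E_{n_*}(0)$ and
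$\|x_{n_*}\|^2$ are less than $1.01$. For these $\lambda$,
Lemma~\ref{l:energy}\ref{l:energy1} and \eqref{e:convex} imply
\begin{equation}\label{e:ball}
(\forall n\geq n_*)\quad\|x_n\|^2\leq1.01 .
\end{equation}

\textbf{Step~2: the choice of $\lambda$.}
Set $C:=C_\tau$. There exists $\zeta>0$ such that, for all $k\leq N-2$ and all
$x\in C$ with $\|x\|\leq2$,
\begin{equation}\label{e:zeta}
\bar f(x)\leq\zeta\ \text{ and }\ \chi_j(x)^2\leq\zeta\text{ for all }j<k
\quad\Longrightarrow\quad\scal{v_{k+1}-v_k}{x}>-\eta .
\end{equation}
Otherwise, by compactness, counterexamples for $\zeta\downarrow0$ would cluster
at a point $(0,z)\in C$ contradicting Lemma~\ref{l:gadget}\ref{g3}. Note that
$\zeta$ does not depend on $\lambda$. Pick $n_0\geq n_*$ with
$2R^2/n_0^2\leq\zeta$. For $k=0,\dots,N-1$, pick first
$\lambda_k\in\left]0,\tau\right]$ and then $n_{k+1}>n_k$ such that
\begin{equation}\label{e:lambda}
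\lambda_k\|\chi_k\|R\,n_k^2\leq\eta\qquad\text{and}\qquad
\frac{4R^2}{\lambda_kn_{k+1}^2}\leq\zeta .
\end{equation}

\textbf{Step~3: the iterates follow the basis.}
By Lemma~\ref{l:gadget}\ref{g1}, $v_k$ lies in the convex cone $C$, and so
$x_{n+1}+v_k\in C$. Since $x_{n+1}=P_C(y_n-\nabla f(y_n))$ and $\|y_n\|\leq R$,
we get
\[
\scal{y_n-x_{n+1}}{v_k}\leq\scal{\nabla f(y_n)}{v_k}
=\lambda_k\chi_k(y_n)\leq\lambda_k\|\chi_k\|R .
\]
Lemma~\ref{l:steps}\ref{l:steps1} and \eqref{e:lambda} now give
\begin{equation}\label{e:keep}
(\forall n\leq n_k)\quad\scal{x_{n_k}}{v_k}\geq\scal{x_n}{v_k}-\eta .
\end{equation}
In particular, $\scal{x_{n_0}}{v_0}\geq1-\eta$. Next,
$f(x_{n_k})\leq2R^2/n_k^2$ by Lemma~\ref{l:energy}\ref{l:energy2}. In view of
\eqref{e:ball} and \eqref{e:lambda}, the implication \eqref{e:zeta} applies to
$x_{n_k}$. Combining it with \eqref{e:keep}, we obtain
\[
\scal{x_{n_{k+1}}}{v_{k+1}}\geq\scal{x_{n_k}}{v_{k+1}}-\eta
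\geq\scal{x_{n_k}}{v_k}-2\eta\qquad(k\leq N-2).
\]
Hence $\scal{x_{n_k}}{v_k}\geq1-2N\eta=0.98$ for all $k\leq N-1$, and
\eqref{e:ball} yields
\begin{equation}\label{e:close}
\|x_{n_k}-v_k\|^2\leq1.01+1-1.96<\tfrac1{16}.
\end{equation}
The $P$ mutually orthogonal basis vectors thus produce $P-1$ jumps exceeding
$\sqrt2-\half$, none of which starts before $n_*$. One further jump exceeding
$\half$ follows them, because $x_n\to0$. Together with the $Pr$ earlier jumps,
this completes the induction.
\end{proof}

\begin{theorem}[worst-case number of jumps]\label{t:QP}
Let $(t_n)_\nnn$ satisfy \eqref{e:t}, let $m\in\NN$, and let
$0<\varepsilon\leq\half$.
\begin{enumerate}
\item\label{t:QP1}
Whenever \eqref{intro} and \eqref{QP} hold, every FISTA sequence satisfies
\[
\jump_{\varepsilon d_S(x_0)}(x_n)\leq(m+1)\,2^{2m+19}/\varepsilon^2 .
\]
\item\label{t:QP2}
There are a finite-dimensional instance of \eqref{QP} with a unique solution,
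and a starting point, such that
\[
\jump_{\varepsilon d_S(x_0)}(x_n)\geq2^{m/2-13}/\varepsilon^2 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:QP1}: Combine Theorem~\ref{t:main}, for $M=1$, with \eqref{e:cheb}.

\ref{t:QP2}: Apply Proposition~\ref{p:lower} with
$r:=\lfloor1/(4\varepsilon^2)\rfloor\geq1/(8\varepsilon^2)$. Let $A$ be the
square root of the Hessian of $f$, and let $b=0$. Then \eqref{QP} holds,
$S=\{0\}$, and $\varepsilon d_S(x_0)=\varepsilon\sqrt r\leq\half$.
\end{proof}

\begin{remark}[sharpness]
For each fixed $m$, including $m=0$, the order $\varepsilon^{-2}$ is exact. In
particular, the squares in the definition of $\var$ cannot be replaced by
smaller powers in Theorem~\ref{t:main}. The case $r=1$ of \eqref{e:close} shows
that FISTA, started at distance $1$ from the unique solution, can come within
$\frac14$ of each of $2^{m/2-10}$ orthonormal vectors. These examples have
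dimension exponential in $m$, and they use widely separated weights
$\lambda_k$. We have not determined the base of the exponential in
\eqref{e:answer}; our bounds place it between $\sqrt2$ and $4$.
\end{remark}

\begin{remark}[comparison to earlier work]\leavevmode
\begin{enumerate}
\item
The strong convergence results of \cite{MNPV,BBGM} concern affine proximal
gradient operators, so they exclude inequality constraints, and they give no
bound that is uniform in the data. On the other hand, they identify the limit
as $P_Sx_0$, whereas Theorem~\ref{t:main} says nothing about which minimizer is
selected.
\item
Fact~\ref{f:JOR} rests on spectral theory, which is not available for the
nonlinear iteration that arises when $m\geq1$. For cyclic projections onto
subspaces, Badea and Seifert \cite{BS} proved that the increments form an
unconditionally convergent series. Proposition~\ref{p:flow} is a statement of
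this kind for a nonlinear flow.
\item
The estimate closest in spirit to ours is due to Kirchheim, Kopeck\'a, and
M\"uller \cite{KKM}. They control the diameter of an orbit of projections onto
finitely many lines by the sum of its squared steps, uniformly in the angles
and in the dimension. The length bounds in \cite{MP,GBR,GT} control a larger
quantity, for methods without momentum, but they depend on the dimension or on
a condition number.
\item
Comparing an algorithm with a gradient flow in order to transfer convergence
properties is a classical device; G\"uler \cite{Guler} used it for the proximal
point method.
\end{enumerate}
\end{remark}

We close with two illustrations of the upper bound.

\begin{example}[accelerated alternating projections]
Let $U$ and $V$ be closed affine subspaces with $U\cap V\neq\varnothing$, and
take $f=\half d_U^2$, $g=\iota_V$, and $\beta=1$. Then $x_{n+1}=P_VP_Uy_n$,
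which is the iteration studied in \cite[Section~4]{BBGM}. The type is $(1,0)$,
so $\var(x_n)\leq2^{19}d^2_{U\cap V}(x_0)$ whatever the angle between $U$ and
$V$. Consequently, among any family of disjoint windows of consecutive
iterates, all but $2^{19}/\varepsilon^2$ have diameter at most
$\varepsilon d_{U\cap V}(x_0)$.
\end{example}

\begin{example}[$\ell^1$, hinge, and Huber terms]
Suppose that \eqref{intro} holds and that
$F=q+\iota_V+\sum_{i=1}^k\psi_i(\scal{a_i}{\cdot})$, where $q$ is quadratic,
$V$ is a closed affine subspace, and the functions $\psi_i\colon\RR\to\RR$ are
convex and piecewise quadratic, with $m$ breakpoints in total. Choosing one
side of each breakpoint shows that $F$ has type $(2^m,m)$. Therefore
$\var(x_n)\leq2^{19}(m+1)16^m\,d_S^2(x_0)$, no matter how the smooth terms are
distributed between $f$ and $g$.
\end{example}

\end{document}
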